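\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem*{dfn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\ch}{ch}

\title{Learning Ordered Representations with Hierarchical Dropout}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rippel, Gelbart and Adams proved that a linear autoencoder with an orthonormal decoder recovers the ordered principal components when its dropout masks are nested. We replace nesting by a necessary and sufficient condition. We consider \emph{hierarchical} mask distributions, a class that contains nested dropout, independent dropout with arbitrary rates, block dropout, and dropout along any tree. With no constraint on the weights, ordered PCA is optimal if and only if
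\[
\sigma_i\,\Prob(i\text{ dropped}\mid j\text{ kept})\le \sigma_j\,\Prob(j\text{ dropped}\mid i\text{ kept})\qquad\text{for all units } i<j,
\]
where $\sigma_1>\sigma_2>\cdots$ are the singular values of the data. It is then the only optimum up to scaling, unless two units are always dropped together. For example, independent dropout with drop probabilities $p_i>0$ recovers PCA exactly when $p_i\sigma_i$ is nondecreasing. The proof shows that for every hierarchical distribution, every data set and every width, all second-order critical points are global optima. For arbitrary mask distributions the condition remains necessary, which implies that only nested masks work for all data. A three-unit example shows that sufficiency can fail without the hierarchy.
\end{abstract}

\section{Introduction}

A linear autoencoder finds the principal subspace of its data, but it has no reason to prefer one basis of that subspace to another \citep{bourlard,baldi}. \citet{rippel} removed this ambiguity with \emph{nested dropout}, which keeps a random prefix $\{1,\ldots,b\}$ of the $K$ code units. Their main theorem says that if every prefix has positive probability and the decoder is orthonormal, then at the optimum unit $i$ carries the $i$-th principal component. (Distinct eigenvalues are implicit in this statement, and signs remain free.)

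That theorem has since been strengthened. \citet{oftadeh} removed the orthonormality constraint for uniformly weighted prefixes and showed that all local minima give ordered PCA. \citet{bao} treated general prefix weights and studied the conditioning of the problem. \citet{fjord} and \citet{ryu} obtained the ordered singular value decomposition of linear maps and of operators. \citet{talukder} studied the same objective, and a discriminant version of it, as a form of Matryoshka learning \citep{mrl}. In all of these results the masks are prefixes. This matters because PCA minimizes the cost of each prefix separately, and hence minimizes their average. PCA is strictly suboptimal for any mask that is not a prefix, so that argument stops as soon as such a mask has positive probability.

The known results for other masks point away from ordering. Independent dropout with a common rate equalizes the units \citep{mianjy}, and block dropout with a common rate equalizes the blocks \citep{pal}. Here we locate the exact boundary of PCA recovery in a class that contains these schemes along with nested dropout. There are three parts to the answer.

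\paragraph{Identifiability} For hierarchical masks, ordered PCA is optimal precisely when one explicit inequality holds for each pair of units. If no two units are always dropped together, it is then unique up to scaling (Theorem~\ref{thm:main}). The decoder is unconstrained, and the codes may be arbitrary. For nested dropout the left side of every inequality is zero, so the theorem of \citet{rippel} and its extensions to unconstrained decoders and local minima are special cases. At the other extreme, the units can be dropped independently (Corollary~\ref{cor:indep}).

\paragraph{Optimization} Whether or not the inequalities hold, hierarchical dropout creates no spurious local minima, and every saddle has a direction of negative curvature (Theorem~\ref{thm:landscape}). The closest result we know for masks that are not nested is that of \citet{mianjy}, which assumes independent dropout, tied weights and a sufficiently small common rate. Our proof converts the second-order conditions at each node of the hierarchy into an eigenvalue inequality that holds globally.

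\paragraph{Necessity} The pairwise inequalities are necessary for every mask distribution (Theorem~\ref{thm:local}). It follows that nested dropout is the only scheme for which PCA is optimal on all data. Outside the hierarchical class, PCA can satisfy all the inequalities strictly and still be a spurious local minimum (Theorem~\ref{thm:limits}).

\section{Ordering with hierarchical dropout}\label{sec:model}

Let the columns of $Y\in\R^{D\times N}$ be the centered observations. The code matrix $X\in\R^{K\times N}$ has rows $x_i^T$, and the decoder $\Gamma\in\R^{D\times K}$ has columns $\gamma_i$. Matrix norms and inner products are Frobenius throughout.

\paragraph{The dropout problem} A \emph{mask} is a random vector $\xi\in\{0,1\}^K$ with $\mu_i=\Prob(\xi_i=1)>0$ for every $i$. We minimize
\begin{equation}\label{eq:cost}
C(\Gamma,X)=\E\,\norm{Y-\Gamma\diag(\xi)X}^2 .
\end{equation}
Our theorems hold for two parametrizations: \emph{free codes}, where $X$ is itself the variable, and a \emph{linear encoder} $X=\Omega Y$, where $\Omega$ is the variable. Because free codes are allowed, whenever we show that PCA is the global optimum, the same holds for every class of nonlinear encoders that can output the PCA codes.

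\paragraph{Hierarchical masks} Define
\[
c_{ij}=\frac{\Prob(\xi_i=\xi_j=1)}{\mu_i\mu_j},\qquad
d_{i|j}=\Prob(\xi_i=0\mid\xi_j=1)=1-\mu_ic_{ij}.
\]
The matrix $(c_{ij})$ is positive semidefinite, and $c_{ij}\le c_{ii}=1/\mu_i$. We call distinct units $i,j$ \emph{twins} if $\xi_i=\xi_j$ almost surely, or equivalently if $c_{ii}=c_{ij}=c_{jj}$.

\begin{dfn}
A mask is \emph{hierarchical} if $c_{ij}>0$ and $c_{ij}\ge\min(c_{ik},c_{kj})$ for all $i,j,k$.
\end{dfn}

The main example is dropout along a tree. Attach the units to vertices of a rooted tree, and toss an independent coin, of any bias, at each vertex. Keep a unit when all coins on its path from the root succeed. Then $1/c_{ij}$ is the probability of success along the path shared by $i$ and $j$. This path contains the shorter of the paths shared by $i,k$ and by $k,j$, so the mask is hierarchical.

A path with one unit per vertex gives nested dropout, and a path with several units per vertex gives Matryoshka masks. A star gives independent dropout or block dropout, with arbitrary rates and block sizes. The definition involves only pairwise probabilities, so it also covers other schemes, such as keeping a uniformly random set of $m\ge2$ units.

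\subsection{Interpretation}

Let $Z_i=\mu_i\gamma_ix_i^T$ be the mean contribution of unit $i$, and put $Z_a=\sum_{i\in a}Z_i$ for a set $a$ of units. Expanding the square, as in \citet{pal}, gives
\begin{equation}\label{eq:moments}
C=\norm{Y}^2-2\sum_i\ip{Y}{Z_i}+\sum_{i,j}c_{ij}\ip{Z_i}{Z_j}.
\end{equation}
The usual tree representation of an ultrametric turns the last term into a sum of penalties on groups of units.

\begin{lemma}\label{lem:tree}
For a hierarchical mask there is a tree of sets of units, with root $o=\{1,\ldots,K\}$ and with each internal node partitioned by its children, and there are weights $\theta_a\ge0$ on its nodes, such that $c_{ij}=\sum_{a\ni i,j}\theta_a$. Consequently
\begin{equation}\label{eq:treecost}
C=\norm{Y}^2-2\ip{Y}{Z_o}+\sum_a\theta_a\norm{Z_a}^2 .
\end{equation}
The root and all internal nodes have positive weight, and each node has at most one child of weight zero. Two units lie in the same leaf if and only if they are twins.
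\end{lemma}

Thus the units are rewarded jointly for fitting $Y$, while each group pays for the size of its own contribution. Unequal weights favor giving the strong components to the cheap groups. The convexity of the penalties favors spreading those components over many groups. The next section determines exactly when the first effect wins.

\section{An exact criterion for the recovery of PCA}\label{sec:pca}

We first find when PCA passes the second-order test, for an arbitrary mask. We then show that for hierarchical masks this test certifies global optimality. Together these facts give the main theorem. The proofs are in the appendix.

\subsection{Problem definitions and prior results}

\paragraph{PCA solutions} Write the singular value decomposition as $Y=\sum_k\sigma_kq_kr_k^T$, with $\sigma_k=0$ beyond the rank. We say that $Y$ has \emph{simple spectrum} if $\sigma_1>\cdots>\sigma_K>\sigma_{K+1}$, so that the ordered principal components are well defined. A \emph{PCA solution} is then a point with
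\[
\gamma_ix_i^T=\sigma_iq_ir_i^T,\qquad i=1,\ldots,K.
\]
This determines $(\Gamma,X)$ up to the rescalings $(\gamma_i,x_i)\mapsto(t_i\gamma_i,x_i/t_i)$, which no mask can detect. Under the constraint $\Gamma^T\Gamma=I$, only the signs $t_i=\pm1$ remain.

\paragraph{The nested problem} A mask is \emph{nested} if $\xi_1\ge\cdots\ge\xi_K$ almost surely. In our terms, Theorem~3 of \citet{rippel} says that for a nested mask without twins, and under $\Gamma^T\Gamma=I$, the global optima are the PCA solutions.

\paragraph{Second-order critical points} A point is \emph{second-order critical} if the gradient of $C$ vanishes there and the Hessian is positive semidefinite. Every local minimum has this property.

\subsection{When hierarchical dropout recovers PCA}

\begin{dfn}
The mask and the data satisfy the \emph{ordering condition} if
\begin{equation}\label{eq:order}
\sigma_i\,d_{i|j}\le\sigma_j\,d_{j|i}\qquad\text{for all }1\le i<j\le K.
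\end{equation}
\end{dfn}

At a PCA solution, $\sigma_id_{i|j}$ is the mean amount of component $i$ left unexplained when unit $j$ is active. The condition says that a later unit sees no more of an earlier unit's component in the residual than the earlier unit sees of the later one's.

\begin{thm}\label{thm:local}
Let the mask be arbitrary and let $Y$ have simple spectrum. The PCA solutions are critical points of $C$. They are second-order critical if and only if \eqref{eq:order} holds. If all the inequalities in \eqref{eq:order} are strict, they are local minima.
\end{thm}

For a node $a$ of the tree in Lemma~\ref{lem:tree}, the matrix $Z_a$ has rank at most $|a|$. Let $s(Z_a)\in\R^{|a|}$ list its singular values in decreasing order, padded with zeros if necessary.

\begin{thm}\label{thm:landscape}
Let the mask be hierarchical, and let $Y$ and $K$ be arbitrary. Every second-order critical point $(\Gamma,X)$ is a global optimum. Moreover, every point $(\Gamma',X')$ satisfies
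\begin{equation}\label{eq:growth}
C(\Gamma',X')-C(\Gamma,X)\ \ge\ \sum_a\theta_a\norm{s(Z'_a)-s(Z_a)}^2 .
\end{equation}
\end{thm}

Inequality \eqref{eq:growth} is what gives uniqueness in the main theorem. It applies even when some of the inequalities in \eqref{eq:order} are equalities, in which case the Hessian has null directions other than the rescalings.

\begin{thm}[Main theorem]\label{thm:main}
Let the mask be hierarchical and let $Y$ have simple spectrum. The following are equivalent:
\begin{enumerate}
\item[(i)] the ordering condition \eqref{eq:order} holds;
\item[(ii)] the PCA solutions are local minima of $C$;
\item[(iii)] the PCA solutions are global minima of $C$.
\end{enumerate}
The set of global minima equals the set of PCA solutions if and only if \eqref{eq:order} holds and there are no twins. In that case the Hessian has a negative eigenvalue at every other critical point.
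\end{thm}

A nested mask has $c_{ij}=1/\mu_{\min(i,j)}$, so it is hierarchical, and it has $d_{i|j}=0$ for $i<j$. This recovers the earlier theorem. Independent coins give $c_{ij}=1$ and $d_{i|j}=1-\mu_i$ for $i\ne j$, and we obtain the following.

\begin{cor}\label{cor:indep}
Let $Y$ have simple spectrum, and drop the units independently with probabilities $p_i\in(0,1)$. The global minima are exactly the PCA solutions if and only if
\[
p_1\sigma_1\le p_2\sigma_2\le\cdots\le p_K\sigma_K .
\]
\end{cor}

Only rough knowledge of the spectrum is needed to choose such rates. If $\sigma_i/\sigma_{i+1}\le\kappa$ for $i<K$, then $p_i=p\,\kappa^{i-K}$ works for every $p\in(0,1)$. If $i^{\eta}\sigma_i$ is nondecreasing for $i\le K$, then $p_i=p\,(i/K)^{\eta}$ works. Equal rates never work when $K\ge2$.

Standard convergence results now show that the optimum is also found by training.

\begin{cor}\label{cor:flow}
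Let the mask be hierarchical and without twins, let $Y$ have simple spectrum, and assume \eqref{eq:order}. For a linear encoder, assume also that $YY^T$ is invertible. Then gradient flow on $C$ converges to a PCA solution from Lebesgue-almost every initialization.
\end{cor}

\section{Masks without a hierarchy}\label{sec:limits}

The first part of the next result is a converse to the theorem of \citet{rippel}. The second shows that the hierarchy cannot be omitted from Theorem~\ref{thm:landscape} or Theorem~\ref{thm:main}. Its example has one unit that depends on two independent parents.

\begin{thm}\label{thm:limits}
(a) A mask makes the PCA solutions optimal for all data with simple spectrum if and only if it is nested.

(b) There are a mask on three units and data with simple spectrum for which \eqref{eq:order} holds strictly, and the PCA solutions are local but not global minima.
\end{thm}

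\section{Discussion and future work}

Exact recovery of PCA does not require nested masks. Within a hierarchy it is equivalent to a comparison, for each pair of units, between the asymmetry of the mask and the ratio of two singular values. Nesting is the limiting case that tolerates every ratio.

This also bears on the use of ordered codes for compression proposed by \citet{rippel}. If the mask describes which coordinates reach a receiver with a fixed linear decoder, then nested masks model truncation and other hierarchical masks model erasures. Theorem~\ref{thm:main} says which of these channels leave PCA the best code.

Several questions remain open. For masks that are not hierarchical we have a second-order criterion, but no characterization of global optimality. Corollary~\ref{cor:flow} gives no rate, and the analysis of \citet{bao} suggests that convergence can be slow. Finally, all of our arguments use the linearity of the decoder.

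\appendix
\section{Proofs for Sections \ref{sec:model}--\ref{sec:limits}}

We write $[A,B]=AB-BA$, and $\lambda_1(G)\ge\lambda_2(G)\ge\cdots$ for the eigenvalues of a symmetric matrix $G$.

\subsection{The tree and a normal form}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
For a set $a$ of units let $h(a)=\min_{i,j\in a}c_{ij}$. Start from the root, with $\theta_o=h(o)>0$. Declare a node $a$ to be a leaf if $c$ is constant on $a\times a$.

Otherwise, the relation $c_{ij}>h(a)$ is an equivalence relation on the nonempty set $\{i\in a:c_{ii}>h(a)\}$. Take its classes as children of $a$, together with the set $a^\circ=\{i\in a:c_{ii}=h(a)\}$ if this is nonempty. Give each child $b$ the weight $\theta_b=h(b)-h(a)$. The classes have positive weight. Since $c_{ij}\le c_{ii}$, the set $a^\circ$ is a leaf of weight zero. All children are proper subsets of $a$, so the construction terminates.

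If $a$ is the smallest node containing $i$ and $j$, then $c_{ij}=h(a)=\sum_{b\supseteq a}\theta_b$. Substituting in \eqref{eq:moments} gives \eqref{eq:treecost}. Units in one leaf satisfy $c_{ii}=c_{ij}=c_{jj}$, and units satisfying this are never separated.
\end{proof}

\paragraph{Normal form} For a linear encoder, express the rows of $X$ and $Y$ in an orthonormal basis of the row space of $Y$. The problem becomes one with free codes, composed with a surjective linear map from $\Omega$ to the codes. Such a map preserves and reflects criticality, second-order criticality, and local and global minimality. So it suffices to treat free codes.

Put $v_i=\mu_ix_i$ and $V=[v_1,\ldots,v_K]$. Make $Y$ diagonal by orthogonal changes of coordinates, and pad it with zeros to $S=\diag(\sigma_1,\ldots,\sigma_n)$ with $n>K$. Up to a constant, the cost is
\[
F(\Gamma,V)=-2\sum_i\ip{S}{Z_i}+\sum_{i,j}c_{ij}\ip{Z_i}{Z_j},\qquad Z_i=\gamma_iv_i^T,\quad \Gamma,V\in\R^{n\times K}.
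\]
Let $R_i=S-\sum_jc_{ij}Z_j$. The gradients with respect to $\gamma_i$ and $v_i$ are $-2R_iv_i$ and $-2R_i^T\gamma_i$. The coefficient of $t^2$ in $F(\Gamma+t\dot\Gamma,V+t\dot V)$ is
\begin{equation}\label{eq:hess}
H(\dot\Gamma,\dot V)=\sum_{i,j}c_{ij}\ip{\dot Z_i}{\dot Z_j}-2\sum_i\dot\gamma_i^TR_i\dot v_i,\qquad \dot Z_i=\dot\gamma_iv_i^T+\gamma_i\dot v_i^T .
\end{equation}
At a point of the original problem, $R_i$ vanishes in the padded rows and columns. The padded coordinates therefore have zero gradient and add only a separate nonnegative term to $H$. Thus padding does not affect second-order criticality, and a point that is a minimum after padding is also one before. We work with $F$ from now on.

We often use the fact that, along a smooth curve through a critical point, the coefficient of $t^2$ in $F$ is $H$ evaluated at the tangent vector.

\subsection{The Hessian at PCA}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
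Let $z_i=\mu_i\sigma_i$. After rescaling, a PCA solution has $\gamma_i=v_i=\sqrt{z_i}\,e_i$. Set $d_{l|i}=1$ for $l>K$. Then $R_i$ is diagonal with entries $\sigma_ld_{l|i}$. Since $d_{i|i}=0$, the point is critical.

Write a general direction as
\[
\dot\gamma_i=z_i^{-1/2}\sum_l(f_{il}+g_{il})e_l,\qquad \dot v_i=z_i^{-1/2}\sum_l(f_{il}-g_{il})e_l .
\]
Then $\dot Z_i=\sum_l\big[f_{il}(e_le_i^T+e_ie_l^T)+g_{il}(e_le_i^T-e_ie_l^T)\big]$. Using $c_{ii}=\sigma_i/z_i$ in \eqref{eq:hess},
\[
\frac H2=2\sum_ic_{ii}f_{ii}^2
+\sum_i\sum_{l\ne i}\frac{(\sigma_i-\sigma_ld_{l|i})f_{il}^2+(\sigma_i+\sigma_ld_{l|i})g_{il}^2}{z_i}
+2\sum_{i<j\le K}c_{ij}(f_{ij}f_{ji}-g_{ij}g_{ji}).
\]
The variables $g_{ii}$, which correspond to rescalings, do not appear. The variables $f_{ii}$, and those with $l>K$, appear only as squares with positive coefficients. The remaining variables split into $2\times2$ blocks indexed by $i<j\le K$.

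The block of $(g_{ij},g_{ji})$ is
\[
\begin{pmatrix}c_{ii}&-c_{ij}\\-c_{ij}&c_{jj}\end{pmatrix}+\diag\big(\sigma_jd_{j|i}/z_i,\ \sigma_id_{i|j}/z_j\big).
\]
It is positive semidefinite, and it is definite when $d_{j|i}>0$. With $\delta=\sigma_i-\sigma_j>0$, the block of $(f_{ij},f_{ji})$ is
\[
\begin{pmatrix}(\delta+c_{ij}z_j)/z_i&c_{ij}\\c_{ij}&(c_{ij}z_i-\delta)/z_j\end{pmatrix}.
\]
Its first entry is positive, and its determinant is $\delta/(z_iz_j)$ times
\begin{equation}\label{eq:margin}
c_{ij}(z_i-z_j)-\delta=\sigma_jd_{j|i}-\sigma_id_{i|j}.
\end{equation}
Hence $H\succeq0$ if and only if \eqref{eq:order} holds.

If \eqref{eq:order} is strict, all the blocks are definite. Then $H$ is definite on the affine slice where the $i$-th coordinate of each $\gamma_i$ is held fixed. Every nearby point can be rescaled to a nearby point of this slice, so the PCA solution is a local minimum.
\end{proof}

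\subsection{From a second-order condition to a global eigenvalue inequality}

The next lemma is the source of global information. Bounding traces on intersections of Schubert varieties goes back to \citet{hersch}; see \citet{fulton} for a survey. Proving that such intersections are nonempty by a tangent space computation is also an established method \citep{belkale}. What we add is that the required transversality follows from a second-order optimality condition.

Fix a partition of $\{1,\ldots,m\}$ into blocks $b$. For an $m\times m$ matrix $M$, let $M_b$ be its diagonal blocks and let $\Delta M=\bigoplus_bM_b$.

\begin{lemma}\label{lem:horn}
Let $G$ be real symmetric, and let $A=\bigoplus_bB_b$ be positive semidefinite and commute with $G$. Assume that:
\begin{enumerate}
\item[(a)] for all $b$ and $k$, the matrix $B_b$ acts as a scalar $\beta^b_k$ on the whole eigenspace of $G_b$ for $\lambda_k(G_b)$;
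\item[(b)] $\varphi_A(W):=-\ip{[G,W]}{[A,W]}\ge0$ for every real skew-symmetric $W$ with $\Delta[G,W]=0$.
\end{enumerate}
Choose an orthonormal basis with $Gu_k=\lambda_k(G)u_k$ and $Au_k=\alpha_ku_k$, such that $\alpha_k$ is nondecreasing along each run of equal eigenvalues of $G$. Then every real symmetric $G'$ satisfies
\[
\sum_k\alpha_k\lambda_k(G')\le\sum_b\sum_k\beta^b_k\lambda_k(G'_b).
\]
\end{lemma}

\begin{proof}
Choose orthonormal eigenbases $(u^b_k)_k$ of the $G_b$, in decreasing order of eigenvalue. Fix $t\ge0$, and let $I=\{k:\alpha_k\le t\}$ and $I_b=\{k:\beta^b_k\le t\}$. The spectral subspace of $A$ for the eigenvalues at most $t$ is
\[
U=\operatorname{span}\{u_k:k\in I\}=\bigoplus_b\operatorname{span}\{u^b_k:k\in I_b\}.
\]
We will prove that
\begin{equation}\label{eq:level}
\sum_b\sum_{k\in I_b}\lambda_k(G'_b)\le\sum_{k\in I}\lambda_k(G').
\end{equation}
Subtracting both sides from $\tr G'$ and integrating over $t\in[0,\infty)$ then gives the lemma.

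\emph{Step 1: transversality.} Consider three matrix algebras. Let $\mathcal T$ consist of the block diagonal matrices whose blocks are upper triangular in the bases $(u^b_k)$. Let $\mathcal P$ consist of the matrices mapping $U$ into $U$. Let $\mathcal L$ consist of the matrices that are lower triangular in the basis $(u_k)$. We claim that $\mathcal T+\mathcal P+\mathcal L=\R^{m\times m}$.

Suppose that $M\ne0$ is orthogonal to all three. Orthogonality to $\mathcal P$ and $\mathcal L$ shows that $u_j^TMu_k\ne0$ only if $j\notin I$, $k\in I$ and $j<k$. By our ordering of ties, every such pair has
\begin{equation}\label{eq:sign0}
\alpha_j>\alpha_k,\qquad\lambda_j(G)>\lambda_k(G).
\end{equation}
Orthogonality to $\mathcal P$ and $\mathcal T$ shows that $(u^b_j)^TM_bu^b_k\ne0$ only if $j\notin I_b$, $k\in I_b$ and $j>k$. By (a), every such pair has
\begin{equation}\label{eq:sign1}
\beta^b_j>\beta^b_k,\qquad\lambda_j(G_b)<\lambda_k(G_b).
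\end{equation}
Dividing entries by these nonzero eigenvalue differences, we find a skew matrix $W_0\ne0$ and a block diagonal skew matrix $W_1$ with
\[
[G,W_0]=M+M^T,\qquad[\Delta G,W_1]=\Delta(M+M^T).
\]
They are supported on the pairs in \eqref{eq:sign0} and \eqref{eq:sign1}, respectively, and their transposes. Since $\Delta[G,W_1]=[\Delta G,W_1]$, we have $\Delta[G,W_0-W_1]=0$.

In the basis $(u_k)$,
\[
\varphi_A(W,W'):=-\ip{[G,W]}{[A,W']}=-\sum_{j,k}\big(\lambda_j(G)-\lambda_k(G)\big)(\alpha_j-\alpha_k)W_{jk}W'_{jk}.
\]
So this bilinear form is symmetric, and $\varphi_A(W_0)<0$ by \eqref{eq:sign0}. Because $[A,W_1]$ is block diagonal,
\[
\varphi_A(W_0,W_1)=\varphi_A(W_1)=-\ip{[\Delta G,W_1]}{[A,W_1]}.
\]
The same expansion in the bases $(u^b_k)$, together with \eqref{eq:sign1}, shows that this number is nonnegative. Therefore $\varphi_A(W_0-W_1)=\varphi_A(W_0)-\varphi_A(W_1)<0$. This contradicts (b) and proves the claim.

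\emph{Step 2: a common subspace.} Conjugating $G'$ by a block diagonal orthogonal matrix changes neither side of \eqref{eq:level}. So assume that $G'_bu^b_k=\lambda_k(G'_b)u^b_k$. Choose an orthogonal matrix $O$ with $O^TG'Ou_k=\lambda_k(G')u_k$.

Complexify $U$ and the three algebras. By Step 1, the polynomial map $(T,P,L)\mapsto TPL$ from $\mathcal T\times\mathcal P\times\mathcal L$ to $\mathbb C^{m\times m}$ has surjective differential at the triple of identity matrices. The image of the invertible triples therefore has nonempty interior. It is constructible by Chevalley's theorem, so it contains a nonempty Zariski open set and is dense in the usual topology. Hence $O=\lim_\nu T_\nu P_\nu L_\nu$ with invertible factors.

The matrix $T_\nu P_\nu L_\nu$ maps $L_\nu^{-1}U$ onto $T_\nu U$. By compactness of the Grassmannian, along a subsequence $L_\nu^{-1}U$ converges to some subspace $U'$, and then $T_\nu U\to OU'$.

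\emph{Step 3: traces.} Write $\tr(G'|E)$ for the trace of the compression of $G'$ to a subspace $E$. The space $T_\nu U$ is a direct sum over the blocks. In block $b$, apply Gram--Schmidt to the vectors $T_\nu u^b_k$, $k\in I_b$, in increasing order of $k$. The resulting vector with index $k$ lies in the span of $u^b_1,\ldots,u^b_k$, so its Rayleigh quotient is at least $\lambda_k(G'_b)$. Thus
\[
\tr(G'|T_\nu U)\ge\sum_b\sum_{k\in I_b}\lambda_k(G'_b).
\]
The same argument in decreasing order of $k$, applied to the lower triangular matrix $L_\nu^{-1}$, gives
\[
\tr(O^TG'O\,|\,L_\nu^{-1}U)\le\sum_{k\in I}\lambda_k(G').
\]
Both left sides converge to $\tr(G'|OU')$, which proves \eqref{eq:level}.
\end{proof}

\subsection{The structure of second-order critical points}

In this subsection the mask is hierarchical. For a node $a$, let $\ch(a)$ be its set of children, and let $\Gamma_a,V_a$ collect the columns indexed by $a$. Put
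\[
R_a=S-\sum_{b\supseteq a}\theta_bZ_b,\qquad R_a^+=R_a+\theta_aZ_a .
\]
Then $R_o^+=S$, and $R_b^+=R_a$ for $b\in\ch(a)$. Also $R_i=R_\ell$ for every unit $i$ in a leaf $\ell$.

The next lemma plays the role of the transpose theorem that \citet{kunin} proved for weight decay.

\begin{lemma}\label{lem:sym}
At a critical point of $F$, the matrices $Z_a$ and $R_a$ are symmetric positive semidefinite for every node $a$. If the point is second-order critical, there is a second-order critical point of the form $(\Gamma,\Gamma)$ with the same $Z_a$ at every node.
\end{lemma}

\begin{proof}
We descend from the root. Suppose that $R:=R_a^+$ is symmetric positive semidefinite, and first let $\theta_a>0$. Summing the identities $R_iZ_i^T=0$ and $R_i^TZ_i=0$ over $i\in a$ gives
\[
RZ_a^T=\sum_{b\subseteq a}\theta_bZ_bZ_b^T\succeq\theta_aZ_aZ_a^T,\qquad
RZ_a=\sum_{b\subseteq a}\theta_bZ_b^TZ_b\succeq\theta_aZ_a^TZ_a .
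\]
So the ranges of $Z_a$ and $Z_a^T$ lie in $\ran R$. Both products are symmetric, so $W=Z_a-Z_a^T$ satisfies $RW+WR=0$. Since $R$ is definite on its range, $W=0$. Now $Z_a$ commutes with $R$, and $RZ_a\succeq\theta_aZ_a^2$. In a common eigenbasis this gives $Z_a\succeq0$ and $R_a=R-\theta_aZ_a\succeq0$.

If $\theta_a=0$, then $a$ is a leaf and $R_a=R$. Its parent $p$ and all its siblings have positive weight, so they are covered by the previous case. By subtraction, $Z_a$ is symmetric. Criticality gives $RZ_a=0$, while the matrices of the siblings have range in $\ran R$. Hence $Z_a$ is the compression of $Z_p$ to $\ker R$, and $Z_a\succeq0$.

For the second statement we treat one leaf $\ell$ at a time. Choose $\tilde\Gamma_\ell\in\R^{n\times|\ell|}$ with $\tilde\Gamma_\ell\tilde\Gamma_\ell^T=Z_\ell$, and replace $(\Gamma_\ell,V_\ell)$ by $(\tilde\Gamma_\ell,\tilde\Gamma_\ell)$. If $\Gamma_\ell$ and $V_\ell$ are both injective, the replacement has the form $(\Gamma_\ell T,V_\ell T^{-T})$, which is an invertible linear symmetry of $F$.

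Otherwise, say $V_\ell x=0$ with $\norm x=1$; the other case is the same. In the direction $\dot\Gamma_\ell=t\,ux^T$, $\dot V_\ell=t^{-1}wx^T$, we have $\dot Z_\ell\to0$ and $H\to-2u^TR_\ell w$ as $t\to\infty$. Since $u$ and $w$ are arbitrary, $R_\ell=0$. So the new point is critical, and the leaf enters $H$ only through $\dot Z_\ell$. We have $\ran\tilde\Gamma_\ell=\ran Z_\ell\subseteq\ran\Gamma_\ell\cap\ran V_\ell$. Every $\dot Z_\ell$ available at the new point was therefore available at the old one, and $H$ remains nonnegative.
\end{proof}

Fix a second-order critical point $(\Gamma,\Gamma)$. All curves below move both factors together. For each node define the $|a|\times|a|$ matrices
\[
G_a=\Gamma_a^T\Gamma_a,\qquad A_a=\sum_{b\subsetneq a}\theta_bG_b,\qquad B_a=A_a+\theta_aG_a,
\]
where each $G_b$ is padded with zeros. Thus $A_a=0$ at a leaf, and $A_a=\bigoplus_{b\in\ch(a)}B_b$ at an internal node. The decreasing eigenvalues of $G_a$ form the vector $z^a:=s(Z_a)$.

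At any point with equal factors, the gradient of $F$ with respect to the columns $\Gamma_a$ of the first factor is $-2(R_a^+\Gamma_a-\Gamma_aB_a)$. Hence
\begin{equation}\label{eq:inter}
R_a^+\Gamma_a=\Gamma_aB_a .
\end{equation}
It follows that $G_aB_a$ and $R_a^+Z_a$ are symmetric. So $A_a$ and $B_a$ commute with $G_a$, and $R_a^+$ commutes with $Z_a$.

\begin{lemma}\label{lem:ties}
$B_a$ acts as a scalar on each eigenspace of $G_a$ with positive eigenvalue.
\end{lemma}

\begin{proof}
The matrix $\Gamma_a$ maps this eigenspace isomorphically onto an eigenspace $E$ of $Z_a$. By \eqref{eq:inter}, it suffices to show that $R_a^+$ is scalar on $E$.

Let $W$ be skew and supported on $E$, and replace $\Gamma_a$ by $e^{tW}\Gamma_a$. This fixes $Z_a$, $R_a^+$, and $G_b$ for all $b\subseteq a$, so $F$ is constant. Then $H$ vanishes at the tangent vector. Since $H\succeq0$, that vector lies in the kernel of the Hessian, so the gradient has zero derivative along the curve:
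\[
0=R_a^+W\Gamma_a-W\Gamma_aB_a=[R_a^+,W]\Gamma_a .
\]
Thus the restriction of $R_a^+$ to $E$ is symmetric and commutes with every skew matrix on $E$. It is therefore scalar.
\end{proof}

If $z^a_k>0$, let $\beta^a_k$ be the scalar given by Lemma~\ref{lem:ties}. If $z^a_k=0$, let $\beta^a_k=m_a$, the \emph{smallest} eigenvalue of $B_a$ on $\ker G_a$. Put $\alpha^a=\beta^a-\theta_az^a$. Each $\alpha^a_k$ is an eigenvalue of $A_a$, so $\alpha^a\ge0$, and $\alpha^a=0$ at a leaf. These vectors will certify global optimality.

\begin{lemma}\label{lem:root}
There is an orthonormal basis with $Z_ou_k=\lambda_k(Z_o)u_k$ and $Su_k=\sigma_ku_k$ for all $k$. Moreover, $\beta^o_k\ge\sigma_k$ for $k\le K$.
\end{lemma}

\begin{proof}
Take a common eigenbasis with $Z_ou_k=\lambda_ku_k$ and $Su_k=\tau_ku_k$. Order it so that $\lambda$ is nonincreasing, and $\tau$ is nonincreasing within ties of $\lambda$. Rotating all columns of $\Gamma$ by an angle $t$ in the plane of $u_j,u_k$ changes $F$ by $2(\lambda_j-\lambda_k)(\tau_j-\tau_k)\sin^2t$. The coefficient must be nonnegative. So $\tau$ is nonincreasing, and $\tau_k=\sigma_k$.

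Let $\rho$ be the rank of $\Gamma$. By \eqref{eq:inter}, $\beta^o_k=\sigma_k$ for $k\le\rho$. If $\rho<K$, take a unit vector $x\in\ker G_o$ with $B_ox=m_ox$, and set $\dot\Gamma=\dot V=u_{\rho+1}x^T$. Since $u_{\rho+1}$ is orthogonal to every $\gamma_i$, \eqref{eq:hess} gives
\[
0\le H=2\sum_a\theta_ax^TG_ax-2\sigma_{\rho+1}=2(m_o-\sigma_{\rho+1}).
\]
So $\beta^o_k=m_o\ge\sigma_k$ for $\rho<k\le K$.
\end{proof}

\begin{lemma}\label{lem:node}
For every internal node $a$ and every point $(\Gamma',V')$,
\[
\ip{\alpha^a}{s(Z'_a)}\le\sum_{b\in\ch(a)}\ip{\beta^b}{s(Z'_b)} .
\]
\end{lemma}

\begin{proof}
Write $G=G_a$ and $A=A_a$, and take the children of $a$ as the blocks.

\emph{Step 1: the second-order condition.} Let $W$ be skew with $\Delta[G,W]=0$, and replace $\Gamma_a$ by $\Gamma_ae^{tW}$. This fixes $Z_a$, so only the terms $\theta_b\norm{G_b}^2$ with $b\subsetneq a$ change in $F$. The Gram matrix becomes
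\[
G+t[G,W]+\tfrac{t^2}{2}[[G,W],W]+O(t^3),
\]
and its diagonal blocks have no term linear in $t$. The coefficient of $t^2$ in $F$ is therefore $\ip{A}{[[G,W],W]}=\varphi_A(W)$. So $A$ satisfies condition (b) of Lemma~\ref{lem:horn}.

\emph{Step 2: the kernels.} Condition (a) may fail on the kernels of the $G_b$. Let $\tilde B_b$ equal $B_b$ on $\ran G_b$ and the scalar $m_b$ on $\ker G_b$, and put $\tilde A=\bigoplus_b\tilde B_b$. The space $\mathcal N=\bigoplus_b\ker G_b$ is invariant under $A$ and is contained in $\ker G$. Hence $\tilde A\succeq0$ commutes with $G$. By Lemma~\ref{lem:ties} it satisfies (a), with the scalars $\beta^b_k$ defined above. We check that it still satisfies (b).

Let $\Pi$ be the orthogonal projector onto $\mathcal N^\perp$. It is block diagonal and commutes with $G$, $A$ and $\tilde A$. Choose an orthonormal basis $(x_j)$ of $\mathcal N$ with $x_j\in\ker G_{b(j)}$. Given a skew $W$ with $\Delta[G,W]=0$, put $w_j=\Pi Wx_j$. Then
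\[
[G,W]=[G,\Pi W\Pi]+\sum_j\big(Gw_jx_j^T+x_jw_j^TG\big).
\]
Compressing the identity $\Delta[G,W]=0$ by $\Pi$ gives $\Delta[G,\Pi W\Pi]=0$. Applying it to $x_j$ shows that $Gw_j$ vanishes on the block $b(j)$. Direct expansion gives
\[
\varphi_{\tilde A}(W)=\varphi_A(\Pi W\Pi)+\sum_j2\,w_j^TG(m_{b(j)}I-A)w_j .
\]
The first term is nonnegative by Step 1. For the $j$-th summand, take a unit vector $x\in\ker G_{b(j)}$ with $Ax=m_{b(j)}x$, and put $W'=w_jx^T-xw_j^T$. Then $\Delta[G,W']=0$, and the summand equals $\varphi_A(W')\ge0$. This proves (b) for $\tilde A$.

Apply Lemma~\ref{lem:horn} to $\tilde A$, and call the resulting coefficients $\tilde\alpha_k$. If $z^a_k>0$, then $\tilde\alpha_k=\alpha^a_k$, because $\tilde A=A$ on $\ran G$. If $z^a_k=0$, then $\tilde\alpha_k$ is an eigenvalue of $\tilde A$ on $\ker G$. Each such eigenvalue is also an eigenvalue of $A$ on $\ker G$, where $A=B_a$, so $\tilde\alpha_k\ge m_a=\alpha^a_k$. Consequently
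\begin{equation}\label{eq:gram}
\sum_k\alpha^a_k\lambda_k(G')\le\sum_{b\in\ch(a)}\sum_k\beta^b_k\lambda_k(G'_b)\qquad\text{for all }G'\succeq0 .
\end{equation}

\emph{Step 3: singular values.} For each child, the singular value decomposition gives $Z'_b=L_bM_b^T$ with $L_b^TL_b=M_b^TM_b=\diag s(Z'_b)$. Concatenate these factors into $L$ and $M$, so that $Z'_a=LM^T$. The matrix $G'=\frac12(L^TL+M^TM)$ has diagonal blocks $\diag s(Z'_b)$.

The inequality of \citet{bhatia} states that $s_k(LM^T)\le\lambda_k(G')$ for all $k$. It follows from the monotonicity of eigenvalues and
\[
\begin{pmatrix}L\\M\end{pmatrix}\begin{pmatrix}L\\M\end{pmatrix}^T-2\begin{pmatrix}0&LM^T\\ML^T&0\end{pmatrix}
=\begin{pmatrix}L\\-M\end{pmatrix}\begin{pmatrix}L\\-M\end{pmatrix}^T\succeq0 .
\]
Since $\alpha^a\ge0$, the lemma now follows from \eqref{eq:gram}.
\end{proof}

\subsection{Global optimality and uniqueness}

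\begin{proof}[Proof of Theorem~\ref{thm:landscape}]
Both sides of \eqref{eq:growth} depend only on the matrices $Z_a$ and $Z'_a$ at the nodes. By Lemma~\ref{lem:sym}, we may assume that the second-order critical point has the form $(\Gamma,\Gamma)$.

Let $(\Gamma',V')$ be any point, and write $s^a=s(Z'_a)$. By Lemma~\ref{lem:node}, and because $\alpha^a=0$ at the leaves, every node satisfies
\[
\ip{\beta^a}{s^a}\le\theta_a\ip{z^a}{s^a}+\sum_{b\in\ch(a)}\ip{\beta^b}{s^b}.
\]
Apply von Neumann's trace inequality and Lemma~\ref{lem:root}, and then iterate this bound down the tree:
\[
\ip{S}{Z'_o}\le\sum_{k\le K}\sigma_ks^o_k\le\ip{\beta^o}{s^o}\le\sum_a\theta_a\ip{z^a}{s^a}.
\]
By \eqref{eq:treecost},
\[
F(\Gamma',V')\ge\sum_a\theta_a\big(\norm{s^a}^2-2\ip{z^a}{s^a}\big)=\sum_a\theta_a\norm{s^a-z^a}^2-\sum_a\theta_a\norm{z^a}^2 .
\]
Finally, the derivative of $F(t\Gamma,\Gamma)$ vanishes at $t=1$. This gives $\ip{S}{Z_o}=\sum_a\theta_a\norm{z^a}^2$, and hence $F(\Gamma,\Gamma)=-\sum_a\theta_a\norm{z^a}^2$. This proves \eqref{eq:growth}.
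\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly (iii) implies (ii). Theorem~\ref{thm:local} shows that (ii) implies (i). Theorems~\ref{thm:local} and~\ref{thm:landscape} show that (i) implies (iii).

If there are twins, apply the same rotation through the angle $\pi/4$ to their two columns in $\Gamma$ and in $V$. This preserves the cost and turns a PCA solution into a point that is not one. So both \eqref{eq:order} and the absence of twins are necessary for the optima to be exactly the PCA solutions.

Now assume both. Put $z_i=\mu_i\sigma_i$, so that a PCA solution has $Z_i=z_ie_ie_i^T$. By \eqref{eq:margin} and \eqref{eq:order}, $z_1>\cdots>z_K>0$. Let $(\Gamma',V')$ be any global optimum. The leaves are single units, so Lemma~\ref{lem:sym} gives $Z'_i=g_ig_i^T$ for some vectors $g_i$.

By \eqref{eq:growth}, $s(Z'_a)=s(Z_a)$ whenever $\theta_a>0$. In particular $\tr Z'_a=\sum_{i\in a}z_i$ at these nodes. The same trace identity holds at a node of weight zero by subtraction, since its parent and siblings have positive weight. Hence $\norm{g_i}^2=z_i$ for all $i$.

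The Gram matrix of the $g_i$ thus has diagonal $(z_1,\ldots,z_K)$. Its eigenvalues are $s(Z'_o)=(z_1,\ldots,z_K)$ as well. Computing its Frobenius norm in both ways shows that it is diagonal. So $g_i$ is an eigenvector of $Z'_o$ for the simple eigenvalue $z_i=\lambda_i(Z'_o)$. By Lemma~\ref{lem:root}, $Sg_i=\sigma_ig_i$. Since $\sigma_i$ is simple, $Z'_i=z_ie_ie_i^T$, and $(\Gamma',V')$ is a PCA solution.

The statement about the other critical points follows from Theorem~\ref{thm:landscape}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:flow}]
The cost does not increase along the flow. By \eqref{eq:treecost} and $\theta_o>0$, each $Z_a$ with $\theta_a>0$ stays bounded. By subtraction, every $Z_i$ stays bounded. Let $\omega_i$ be the $i$-th row of the trained matrix, $X$ or $\Omega$. Then $\norm{\gamma_i}\norm{\omega_i}$ is bounded; for $\Omega$ this uses the invertibility of $YY^T$. Invariance under rescaling makes $\norm{\gamma_i}^2-\norm{\omega_i}^2$ constant in time. So every trajectory is bounded.

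A bounded gradient trajectory of a real analytic function converges to a critical point \citep{loj}. The time-one map of the flow is smooth and has everywhere invertible Jacobian. For such a map, the points whose iterates converge to a fixed point with a Jacobian eigenvalue of modulus greater than one form a null set \citep{lee}. At a critical point the Jacobian is $\exp(-\nabla^2C)$. By Theorem~\ref{thm:main}, it has such an eigenvalue unless the point is a PCA solution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limits}]
(a) Nested masks are covered by Theorem~\ref{thm:main}. Conversely, if PCA is optimal for all data with simple spectrum, then \eqref{eq:order} holds for all such data by Theorem~\ref{thm:local}. Letting $\sigma_i/\sigma_j\to\infty$ gives $d_{i|j}=0$ for $i<j$. This says that $\xi_i\ge\xi_j$ almost surely.

(b) Let $\xi_1,\xi_2$ be independent with $\mu_1=24/25$ and $\mu_2=1/2$, and let $\xi_3=\xi_1\xi_2$. Let $Y$ have rank three, with singular values $20,2,1$. For the pairs $(1,2)$, $(1,3)$ and $(2,3)$, condition \eqref{eq:order} reads
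\[
\tfrac45<1,\qquad0<\tfrac12,\qquad0<\tfrac1{25}.
\]
By Theorem~\ref{thm:local}, the PCA solutions are local minima. Their cost is $\sum_i(1-\mu_i)\sigma_i^2=16+2+0.52=18.52$.

Now take $\gamma_1x_1^T=\gamma_2x_2^T=-\gamma_3x_3^T=\sigma_1q_1r_1^T$, which a linear encoder can realize. The reconstruction is $(\xi_1+\xi_2-\xi_1\xi_2)\sigma_1q_1r_1^T$. It equals the first component unless $\xi_1=\xi_2=0$, an event of probability $1/50$. The cost is $400/50+4+1=13<18.52$.
\end{proof}

\end{document}
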